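# Degrees of Freedom in Total Variation Image Restoration: Flat Zones and a Threshold at Blur Order 3/2

Claude

*Autonomous unpublished manuscript*

***Abstract*—The bound in the discrepancy principle and unbiased estimates of the risk both depend on the degrees of freedom of the restoration. For isotropic total variation (TV) the edges are free curves, so one expects them to carry degrees of freedom in addition to the gray levels. We show that for a large class of blurs they carry none. We study the periodic continuum model with Gaussian white noise, for any square integrable image and any fixed regularization parameter. Suppose that the transfer function is comparable in modulus to $|k|^{-\beta}$ with $0<\beta<3/2$, or that the blur is a generic linear motion. Then, almost surely, the Jacobian of the fit is an orthogonal projection and its trace is the number of flat zones of the restored image. The exponent is sharp: for injective blurs that decay with some order $\beta>3/2$, the trace is almost surely larger unless the restored image is constant. The degrees of freedom of the pixel model converge to those of the continuum model. The borderline order $3/2$ is not decided.**

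***Index Terms*—Degrees of freedom, discrepancy principle, total variation (TV), white noise, flat zones, motion blur.**

## I. Introduction

A blurred and noisy image is commonly modeled by

$$g=Hf_{\rm clean}+\sigma W, \tag{1}$$

where $H$ is a known convolution, $W$ is Gaussian white noise and $\sigma>0$. TV restoration [1] estimates $f_{\rm clean}$ by the solution $f$ of

$$\min_f\Big\{\mathrm{TV}(f)+\frac\lambda2\|Hf-g\|^2\Big\},\qquad\lambda>0. \tag{2}$$

We call $u=Hf$ the fit.

For an image with $n$ pixels, the discrepancy principle [2] chooses $\lambda$ so that the residual sum of squares is $\tau n$ times the noise variance per pixel. The choice $\tau=1$ tends to over-smooth. The classical correction is $\tau=1-\mathrm{df}/n$ [3], [4], where

$$\mathrm{df}=\mathbb E\operatorname{tr}J,\qquad J=\partial u/\partial g, \tag{3}$$

is the number of degrees of freedom of the fit. The same trace enters Stein's unbiased risk estimate [5]. Wen and Chan [6] use this correction for (2). They replace $J$ by the matrix of one linear step of their algorithm, and they leave the true degrees of freedom as an open problem.

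One approach is numerical. The trace can be estimated by solving (2) again for randomly perturbed data [7], or predicted by a trained network [8]. These methods do not say which features of the image it measures.

A second approach is exact differentiation on a fixed grid. Anisotropic TV is polyhedral, and for injective $H$ the trace is the number of constant regions [9]. Isotropic TV is not polyhedral. The formula of Vaiter *et al.* [10] contains a Hessian of the penalty and requires a large linear system that depends on the data.

A third approach removes the grid. For sparse spikes and finitely many smooth measurements, Poon and Peyré [11] found that the positions contribute to the trace as well as the amplitudes. For TV, finitely many measurements admit piecewise constant solutions [12], [13]. Level lines are stable under small perturbations [14], and under a non-degeneracy condition they deform smoothly [15]. These results suggest that each edge should add a positive term to the number of regions.

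In this paper we show that the answer depends on the order of the blur. A *flat zone* is a connected component of the complement of $\operatorname{supp}\nabla f$, and $N$ denotes the number of flat zones. We work in the periodic continuum model with fixed $\lambda$ and prove the following.

- For elliptic blurs of order $0<\beta<3/2$ and for generic motion blurs, $\operatorname{tr}J=N$ almost surely (Theorem 1).
- For injective blurs of order above $3/2$, such as the periodized Gaussian, $\operatorname{tr}J>N$ almost surely on the event that $f$ is not constant (Theorem 2).
- In both cases, the degrees of freedom of the pixel model in [6] converge to (3) as the grid is refined (Theorem 3).

No source condition or non-degeneracy is assumed, and $f_{\rm clean}\in L^2$ is arbitrary. To our knowledge, neither the counting formula for isotropic TV nor its threshold was known.

The threshold has a heuristic explanation. An edge displaced by a small distance $\ell$ meets an elastic force of order $\ell$ and a random force of order $\ell^{\beta-1/2}$. For $\beta<3/2$ the random force dominates and pins the edge. This is the balance used in the physics of pinning [16]. A one-dimensional relative is the maximizer of Brownian motion with parabolic drift, which responds to a tilt only by jumps [17].

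The difficulty is that the edges are selected by the noise and are coupled through $H$. We handle this in two steps. A multiscale argument bounds the energy that a minimizing curve can gain from one frequency band of pure noise. A Gaussian change of variables, of the kind studied by Ramer [18], transfers this bound from the noise to the residual and converts it into a bound on $J$. We also need the finiteness of $N$. We treat this as a tool: it is the TV form of the principle, going back to Tsirelson [19], that Gaussian estimators over suitably small convex sets fall on finite-dimensional faces.

Section II sets up the model. Section III proves the two main theorems, and Section IV treats the pixel model. Section V concludes, and the Appendix contains the proofs of two estimates.

## II. Continuum Model

### A. Notations

Images are real functions on $\mathbb T=\mathbb R^2/\mathbb Z^2$. We write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the inner product and norm of $L^2(\mathbb T)$, $\mathsf H^s$ for the Sobolev spaces, and $T_sf=f(\cdot+s)$. The number $\mathrm{TV}(f)$ is the mass of the measure $|\nabla f|$, and $P(E)=\mathrm{TV}(1_E)$ is the perimeter of $E$. We use standard facts on $BV$ from [20].

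Let $\Pi_0$ project onto the constants. For $j\ge1$, let $\Pi_j$ project onto the frequency band $2^{j-1}\le|k|<2^j$, and put $\Pi_{\le n}=\sum_{j\le n}\Pi_j$. Constants in almost sure $O(\cdot)$ bounds may depend on the realization.

The blur has a real kernel with Fourier coefficients $\hat h(k)$, where $\hat h(0)=1$. We assume throughout that it is of one of three types.

- **(B1)** $c|k|^{-\beta}\le|\hat h(k)|\le C|k|^{-\beta}$ for $k\ne0$, where $c>0$ and $0<\beta<3/2$.
- **(B2)** $Hf(x)=\int_{-1/2}^{1/2}f(x+sa)\,ds$, where $a\in\mathbb R^2$ and $1,a_1,a_2$ are linearly independent over $\mathbb Q$.
- **(B3)** $0<|\hat h(k)|\le C|k|^{-\beta}$ for $k\neq0$, where $\beta>3/2$. We may and do take $\beta\le2$.

In each case $H$ is injective on distributions, and

$$\sum_{2^{j-1}\le|k|<2^j}|\hat h(k)|^2|k|^{-2}\le C2^{-4\theta j}. \tag{4}$$

Here $\theta=\min(\beta,1)/2$ for (B1) and (B3). For (B2) we take $\theta=1/4$, using $\sum_{|k|<2^j}(1+|a\cdot k|)^{-2}\le C2^j$.

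For a real Fourier series $g$, define

$$B_j[g]=\nabla\Delta^{-1}H^*\Pi_jg,\qquad\|g\|_{\mathcal G}=|\hat g(0)|+\sum_{j\ge1}2^{\theta j}\|B_j[g]\|_\infty .$$

Let $\mathcal G$ be the separable Banach space on which this norm is finite. By Bernstein's inequality, $B[g]=\sum_{j\geq 1}B_j[g]$ has $C^\theta$ norm at most $C\|g\|_{\mathcal G}$. By (4), $L^2$ embeds continuously in $\mathcal G$.

The field $B_j[W]$ is a stationary Gaussian trigonometric polynomial of degree less than $2^j$. Hence $(\mathbb E\|B_j[W]\|_\infty^p)^{1/p}\le C_p\sqrt j\,2^{-2\theta j}$, and $\|W\|_{\mathcal G}$ has moments of all orders. For $g\in\mathcal G$ and $v\in BV$ we set

$$\langle g,Hv\rangle=\hat g(0)\int v-\int B[g]\cdot\nabla v=\lim_n\langle\Pi_{\le n}g,Hv\rangle .$$

### B. The Fit and Its Jacobian

White noise has infinite $L^2$ norm, so we drop the constant term in (2) and minimize

$$\Phi(v;g)=\mathrm{TV}(v)+\frac\lambda2\|Hv\|^2-\lambda\langle g,Hv\rangle .$$

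Let $n\geq0$ be the least integer with $2\lambda\|g\|_{\mathcal G}\le2^{\theta n}$. Then

$$\Phi(v;g)\ge\tfrac12\mathrm{TV}(v)+\tfrac\lambda2\|Hv\|^2-\lambda\|\Pi_{\le n}g\|\,\|Hv\| .$$

Since $|\int v|\le\|Hv\|$, compactness in $BV$ gives a minimizer $f=f(g)$. It is unique because $H$ is injective. From $\Phi(f;g)\le0$ we get

$$\mathrm{TV}(f)+\|u\|^2\le C\|\Pi_{\le n}g\|^2 . \tag{5}$$

Under (1), the right side is at most $C16^n\|g\|^2_{\mathsf H^{-2}}$, which has moments of all orders.

Let $r=g-u$ be the residual and put

$$\mathcal E(v)=\mathrm{TV}(v)-\lambda\langle r,Hv\rangle .$$

Because TV is a seminorm, optimality of $f$ is equivalent to

$$\mathcal E(v)\ge0\ \text{ for all }v,\qquad\mathcal E(f)=0. \tag{6}$$

In particular $\hat r(0)=0$. Moreover $\Phi(v;g)-\Phi(f;g)=\mathcal E(v)+\frac\lambda2\|Hv-u\|^2$. Applying this identity to two data sets gives

$$\|u(g)-u(g')\|^2\le\langle g-g',u(g)-u(g')\rangle . \tag{7}$$

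So $u$ is continuous on $\mathcal G$ and is 1-Lipschitz along $L^2$. By compactness, $f$ is continuous from $\mathcal G$ to $L^1$. The same identity shows that the convex function $F(g)=-\lambda^{-1}\min\Phi(\cdot;g)$ satisfies, for $e\in L^2$,

$$F(g+e)-F(g)-\langle e,u\rangle=\max_v\Big\{\langle e,Hv-u\rangle-\tfrac12\|Hv-u\|^2-\lambda^{-1}\mathcal E(v)\Big\}. \tag{8}$$

The right side lies in $[0,\|e\|^2/2]$, so $u$ is the gradient of $F$ along $L^2$.

By the theorems of Rademacher and Fubini, $u$ is almost surely differentiable along the range of every $\Pi_{\le n}$. The Lipschitz bound extends the derivative to all directions in $L^2$. As the Hessian of a convex function, it is symmetric and nonnegative. Gaussian integration by parts gives $\mathbb E\langle W,\Pi_{\le n}u\rangle=\sigma\,\mathbb E\operatorname{tr}(\Pi_{\le n}J)$. We let $n\to\infty$, using (5) on the left and monotone convergence on the right. This proves the following lemma.

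**Lemma 1.** *Almost surely there is a symmetric operator $0\le J\le I$ on $L^2$ such that $(u(g+te)-u(g))/t\to Je$ in $L^2$ as $t\to0$, for every $e\in L^2$. Moreover*

$$\mathrm{df}=\mathbb E\operatorname{tr}J=\sigma^{-1}\mathbb E\langle W,u\rangle<\infty . \tag{9}$$

By the Cameron–Martin theorem, the laws of $g$ and $\sigma W$ have the same null sets. Also $f(g;\lambda)=\sigma f(g/\sigma;\lambda\sigma)$. *When proving almost sure statements, we therefore assume that $g=W$.*

### C. Flat Zones

Call a set $E$ *tight* if $\mathcal E(1_E)=0$. By (6) and the coarea formula, if $\mathcal E(v)=0$ then $\{v>t\}$ is tight for almost every $t$.

Let $E$ be tight, and let $E'$ differ from $E$ only in a compact subset of a disc $U$ of radius $\rho$. A constant vector field has the same flux through both boundaries. Subtracting the value of $B[r]$ at the center of $U$ and using (6), we obtain

$$P(E;U)-P(E';U)\le C\|r\|_{\mathcal G}\,\rho^\theta\,\big(P(E;U)+P(E';U)\big).$$

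For small $\rho$, comparison with the union of $E$ and a disc gives $P(E;U)\le C\rho$. Hence $P(E;U)\le P(E';U)+C'\rho^{1+\theta}$.

Tamanini's theorem [21] states that a planar set with this property has a boundary that is a $C^{1,\theta/2}$ submanifold. So $\partial E$ is a finite union of disjoint simple closed curves. The accompanying density estimate states that $E$ and its complement each fill a fixed fraction of every small disc centered on $\partial E$. The fraction, the admissible radii and a bound for $P(E)$ are uniform when $\|r\|_{\mathcal G}$ is bounded.

Let $\Gamma$ be the union of the boundaries of all tight sets. We call the components of $\mathbb T\setminus\Gamma$ *cells*, and let $S$ be the span of their indicators.

**Lemma 2.** *Almost surely the following hold.*

*(i) There are finitely many tight sets and finitely many cells. The indicators of the tight sets span $S$, $f\in S$, and $J=I$ on $HS$. In particular $N\le\dim S\le\operatorname{tr}J$.*

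*(ii) For each $e\in L^2$ there are $s_t\in S$ such that, on any compact subset of $\mathbb T\setminus\Gamma$, $f(g+te)=s_t$ for all small $|t|$.*

*Proof:* (i) Let $E$ be tight and $t\ge0$. Since $\mathcal E$ is sublinear and nonnegative, $\mathcal E(f+t1_E)=0$. By (6), $f+t1_E$ is the restoration of $g+tH1_E$. Therefore $JH1_E=H1_E$.

It follows that the span $S'$ of the tight indicators has dimension at most $\operatorname{tr}J<\infty$. A finite-dimensional space contains only finitely many indicators. So there are finitely many tight sets, and every $v$ with $\mathcal E(v)=0$ belongs to $S'$.

Let $v_0$ be the sum of all tight indicators. Since $\mathcal E(v_0)=0$, there is no cancellation in $\nabla v_0$. Thus $v_0$ jumps by at least $1$ at almost every point of $\Gamma$. If $\Omega$ is a cell, then $\partial\Omega\subset\Gamma$, so $1_\Omega\in BV$ jumps only across $\Gamma$, and by at most $1$. Hence $t\mapsto\mathcal E(v_0+t1_\Omega)$ is affine on $[-1,1]$. It is nonnegative and vanishes at $0$, so it vanishes identically. Therefore $1_\Omega\in S'$. Conversely, tight indicators are constant on cells, so $S=S'$. Finally, every flat zone contains a cell, so $N\le\dim S$.

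(ii) We use the density argument of [14]. Let $t_n\to0$, let $E_n$ be tight for $g+t_ne$, and let $x_n\in\partial E_n$ converge to $x$. The residuals converge in $\mathcal G$. By compactness and lower semicontinuity, a subsequence of $E_n$ converges in $L^1$ to a set $E$ that is tight for $g$. The density estimate gives $x\in\partial E\subset\Gamma$.

Consequently, if a connected open set has its closure in a cell, then $f(g+te)$ is constant on it for small $|t|$. Fix a closed disc in each cell, and let $s_t$ equal, on that cell, the mean of $f(g+te)$ over the disc. ■

## III. Degrees of Freedom

By Lemma 2, each cell accounts for one degree of freedom. It remains to decide whether $J$ vanishes on the orthogonal complement of $HS$.

### A. Three Lemmas

The first lemma is a finite-dimensional form of the formula in [18].

**Lemma 3.** *Let $g=W$, and let $A$ be a Fourier multiplier of finite rank with a real even symbol. Assume that $A\ge0$, or that $A=-c\,\Pi_{\le n}$ with $0<c<1$. Put*

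$$\Lambda_A=\det(I+AJ)\exp\big(-\langle W,Au\rangle-\tfrac12\|Au\|^2\big).$$

*Then $\mathbb E[1_Z(W+Au)\,\Lambda_A]=\mathbb P(W\in Z)$ for every Borel set $Z\subset\mathcal G$.*

*Proof:* Condition on the component of $W$ orthogonal to the range $V$ of $A$. The map $x\mapsto x+Au$ is a bi-Lipschitz bijection of $V$. If $A\ge0$, this holds because the map is strongly monotone for the inner product $\langle A^{-1}\cdot,\cdot\rangle$. In the other case it is the identity minus a strict contraction. The assertion is the change of variables formula for this map. ■

We will use the following consequence. Let $A_j\ge0$ be as in Lemma 3, and let $m_j>0$ be deterministic. Then, almost surely,

$$|\langle W,A_ju\rangle|+\|A_ju\|=O(m_j)\quad\Longrightarrow\quad\operatorname{tr}(A_jJ)=O(j^2m_j). \tag{10}$$

Indeed, $\sum_jj^{-2}\Lambda_{A_j/m_j}$ has finite expectation, and $\det(I+AJ)\ge\operatorname{tr}(AJ)$ for $A\ge0$.

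The next two lemmas bound the correlation between the restored image and one band of the noise. Lemma 4 uses only the regularity of the edges. Lemma 5 uses their minimality and is the main estimate of the paper. Both are proved in the Appendix.

**Lemma 4.** *Let $M_j$ be convolutions with real kernels whose symbols are supported in band $j$ and are uniformly bounded. Almost surely, every set $E$ with $C^{1,\theta/2}$ boundary satisfies $\langle W,M_j1_E\rangle=O(j2^{-\theta j/16})$. The constant may depend on $E$.*

**Lemma 5.** *Let $g=W$. Assume (B1) with $\beta>1$, or (B3). Then almost surely*

$$\sup_{s\in\mathbb T}|\langle\Pi_jr,T_su\rangle|=O(2^{-\kappa j})\qquad\text{for every }\kappa<\min\Big(\frac{4\beta}3,\ \beta+\frac12\Big).$$

### B. Pinned Edges

Assume (B1) or (B2). We use an operator $D$ that undoes the blur locally:

$$\begin{aligned}
&\text{(B1):}&&D=H^{-1},&&DH=I,&&A_j=4^{\beta j}\Pi_j;\\
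&\text{(B2):}&&D=a\cdot\nabla,&&DH=T_{a/2}-T_{-a/2},&&A_j=D^*D\,\Pi_j .
\end{aligned}$$

In both cases $D^*D\,\Pi_j\le CA_j$, and the kernels of $D$ and $DH$ contain only constants.

*1) Regularity of the range of $J$:* By Lemma 2, $f$ is a finite linear combination of indicators of sets with $C^{1,\theta/2}$ boundary. In particular $\|T_sf-f\|^2=O(|s|)$, so $\|\Pi_jf\|=O(2^{-j/2})$. We claim that, for some deterministic $\gamma<1$, almost surely

$$|\langle W,A_ju\rangle|+\|A_ju\|=O(2^{\gamma j}). \tag{11}$$

Under (B2), or under (B1) with $\beta\le1$, the symbol of $A_jH$ is $O(2^j)$. Then $\|A_ju\|=O(2^{j/2})$, and Lemma 4 with $M_j=2^{-j}A_jH$ gives (11).

Under (B1) with $1<\beta<3/2$, we have $\|A_ju\|=O(2^{(\beta-1/2)j})$. Since $W=r+u$, Lemma 5 gives

$$\langle W,A_ju\rangle=4^{\beta j}\big(\langle\Pi_jr,u\rangle+\|\Pi_ju\|^2\big)=O(2^{(2\beta-\kappa)j})$$

for every $\kappa<4\beta/3$. Both $\beta-1/2$ and $2\beta/3$ are less than $1$, so (11) holds again.

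Since $J^2\le J$, (10) and (11) imply that, for every $e\in L^2$,

$$\|\Pi_jDJe\|^2\le C\|e\|^2\operatorname{tr}(A_jJ)=O(j^22^{\gamma j}).$$

Therefore

$$DJe\in\mathsf H^{-q}\quad\text{for some }0<q<1/2. \tag{12}$$

*2) Removing the edge term:* Let $\Gamma'=\Gamma$ under (B1), and $\Gamma'=(\Gamma+a/2)\cup(\Gamma-a/2)$ under (B2). In the sense of distributions,

$$DJe=\lim_{t\to0}DH\,\frac{f(g+te)-f}{t}.$$

By Lemma 2(ii), on $\mathbb T\setminus\Gamma'$ this is also the limit of $DH(s_t-f)/t$. These functions lie in the finite-dimensional space $DHS$, whose elements are determined by their restrictions to $\mathbb T\setminus\Gamma'$. So they converge to $DHw$ for some $w\in S$.

The distribution $\zeta=DJe-DHw$ is supported in $\Gamma'$ and belongs to $\mathsf H^{-q}$ by (12). Let $\zeta_\delta$ be its mollification at scale $\delta$. Then $\|\zeta_\delta\|=O(\delta^{-q})$. The support of $\zeta_\delta$ has area $O(\delta)$, because $\Gamma'$ is a finite union of $C^1$ curves. Hence $\|\zeta_\delta\|_{L^1}=O(\delta^{1/2-q})\to0$, and $\zeta=0$.

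Thus $Je-Hw$ is constant, and $Je\in HS$. Since $J$ is symmetric and equals the identity on $HS$, it is the orthogonal projection onto $HS$.

*3) Different cells have different gray levels:* The preceding step also shows that $(s_t-f)/t\to H^{-1}Je$ modulo constants. Fix two closed discs with rational centers and radii. Let $d(g)$ be the mean of $f(g)$ over the first minus its mean over the second.

Suppose that the discs lie in different cells $\Omega$ and $\Omega'$. Then the derivative of $d$ at $g$ in the direction $e$ is a bounded linear functional of $e$. It equals $1$ at $e=H1_\Omega$, so it is nonzero at some element $e'$ of the real trigonometric basis. If $d(g)=0$, then $g$ is an isolated zero of $d$ on the line $g+\mathbb Re'$. A line contains at most countably many isolated zeros, so by Fubini's theorem this event has probability zero.

There are countably many choices of the discs and of $e'$. Hence, almost surely, $f$ takes different values on different cells. Each flat zone then agrees with one cell up to a null set. We have proved our main result.

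**Theorem 1.** *Let $f_{\rm clean}\in L^2(\mathbb T)$ and $\sigma,\lambda>0$, and let $H$ satisfy (B1) or (B2). Almost surely, the restored image has finitely many flat zones $\Omega_1,\dots,\Omega_N$, they cover $\mathbb T$ up to a null set, and $J$ is the orthogonal projection onto $\operatorname{span}\{H1_{\Omega_1},\dots,H1_{\Omega_N}\}$. In particular,*

$$\operatorname{tr}J=N\ \text{ almost surely},\qquad\mathrm{df}=\mathbb EN .$$

By (9), under these assumptions the predictive risk is

$$\mathbb E\|u-Hf_{\rm clean}\|^2=\mathbb E\big[\|u\|^2-2\langle g,u\rangle+2\sigma^2N\big]+\|Hf_{\rm clean}\|^2 .$$

The last term does not depend on $\lambda$. So an unbiased criterion for $\lambda$ is obtained by counting regions, with no linear system and no perturbed solves.

### C. Sliding Edges

Now assume (B3). The function

$$c(s)=\langle r,T_su\rangle=\sum_j\langle\Pi_jr,T_su\rangle$$

is a sum of trigonometric polynomials of degree less than $2^j$. Lemma 5 holds with some $\kappa>2$, so Bernstein's inequality shows that $c$ is of class $C^2$. By (6), $\mathcal E(T_sf)=\lambda(c(0)-c(s))\ge0$. Therefore

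$$\mathcal E(T_sf)=O(|s|^2). \tag{13}$$

Suppose that $f$ is not constant, say $\partial_1f\ne0$. This measure is carried by $\Gamma$, so it is not in $S$. Since $\beta>1$, the function $\partial_1u=H\partial_1f$ belongs to $L^2$. Since $H$ is injective, it is not in $HS$. Let $e$ be its normalized component orthogonal to $HS$.

Apply (8) to the perturbation $te$, with the competitor $v=T_{(bt,0)}f$ and $b>0$. Divide by $t^2$ and let $t\to0$. By (13),

$$\tfrac12\langle Je,e\rangle\ge b\,\langle e,\partial_1u\rangle-O(b^2).$$

The right side is positive for small $b$. Hence $\operatorname{tr}J\ge\dim S+\langle Je,e\rangle>N$.

Finally, if $f$ is constant, then (6) gives $\lambda\langle g,Hv\rangle\le\mathrm{TV}(v)$ for $v=\cos2\pi x_1$. This inequality fails with positive probability. We obtain the following theorem.

**Theorem 2.** *Let $f_{\rm clean}\in L^2(\mathbb T)$ and $\sigma,\lambda>0$, and let $H$ satisfy (B3). Almost surely, either $f$ is constant or $\operatorname{tr}J>N$. Moreover $\mathbb EN<\mathrm{df}<\infty$.*

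In particular, the bound $3/2$ in (B1) cannot be replaced by a larger number.

## IV. The Pixel Model

Let $m$ be odd. We identify an $m\times m$ image with the trigonometric polynomial with frequencies $|k_1|,|k_2|<m/2$ that interpolates it. Let $g_m$ be the projection of (1) onto these frequencies. Its pixels carry independent noise of variance $m^2\sigma^2$, and $H$ acts on them as a block circulant matrix.

Let $\nabla_m$ be the forward difference quotient and put $\mathrm{TV}_m(v)=m^{-2}\sum|\nabla_mv|$. Let $f_m$ minimize $\mathrm{TV}_m(v)+\frac\lambda2\|Hv-g_m\|^2$, and put $u_m=Hf_m$. This is the isotropic model of [6], with parameter $\lambda/m$ in the normalization used there. Its degrees of freedom are $\mathrm{df}_m=\sigma^{-1}\mathbb E\langle W,u_m\rangle$, and the corresponding discrepancy factor is $\tau_m=1-\mathrm{df}_m/m^2$.

Let $\Delta_m=-\nabla_m^*\nabla_m$. The symbol of $\nabla_m\Delta_m^{-1}$ is $O(1/|k|)$, uniformly in $m$. So the moment bounds of Section II hold uniformly in $m$, also when $g$ is replaced by $\Pi_{\le n}g$. Denote the restoration and the fit for these truncated data by $f^n_m$ and $u_m^n$. From (5) and (7),

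$$\mathbb E\|u_m-u_m^n\|^2+\mathbb E|\langle W-\Pi_{\le n}W,u_m\rangle|\le C2^{-\theta n}. \tag{14}$$

The same bound holds for the continuum fits $u$ and $u^n$.

Fix $n$ and the realization, and let $m\to\infty$. The pixelwise constant extensions of $f_m^n$ are bounded in $BV$, so every subsequence has a further subsequence that converges in $L^1$. Along it the Fourier coefficients of $f_m^n$ converge. Testing against smooth vector fields shows that the TV of the limit is at most $\liminf\mathrm{TV}_m(f_m^n)$.

Conversely, $\mathrm{TV}_m(v)\to\mathrm{TV}(v)$ for trigonometric polynomials $v$, and Fejér means approximate the continuum minimizer in energy. So every limit is the continuum minimizer, and the minimum values converge. It follows that $u_m^n\to u^n$ weakly and that the norms converge. The convergence is therefore strong.

Since $\|u_m^n\|\le2\|\Pi_{\le n}g\|$, dominated convergence and (14) give $\mathbb E\|u_m-u\|^2\to0$. Using (14) again, we get $\mathbb E\langle W,u_m\rangle\to\mathbb E\langle W,u\rangle$. With Theorems 1 and 2, this proves the following.

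**Theorem 3.** *Fix $f_{\rm clean}\in L^2(\mathbb T)$ and $\sigma,\lambda>0$. Under (B1), (B2) or (B3), $\mathrm{df}_m\to\mathrm{df}$ as $m\to\infty$. Under (B1) or (B2), therefore,*

$$\tau_m=1-\frac{\mathbb EN+o(1)}{m^2}.$$

*Under (B3), $m^2(1-\tau_m)$ has a finite limit that is strictly larger than $\mathbb EN$.*

Here $N$ counts the flat zones of the continuum solution. We make no claim about the number of constant regions of $f_m$.

## V. Conclusion

For elliptic blurs of order between $0$ and $3/2$, and for generic motion blurs, continuum isotropic TV restoration in white noise has exactly one degree of freedom for each flat zone. For injective blurs of order above $3/2$, the count is strictly too small in expectation. The pixel model inherits both conclusions in the limit of fine grids.

The results concern a fixed $\lambda$ and periodic boundary conditions. They do not cover the borderline order $3/2$, which is the decay rate of out-of-focus blur, or the square uniform blur, whose order depends on the direction.

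## VI. Appendix

Both proofs use a variance bound. Let $\xi=MW$, where the symbol of $M$ is supported in $|k|<2^i$ and bounded by $K$. Let $\mu$ be a signed measure carried by a disc of radius $1/8$. Suppose that, in some Cartesian coordinates $(x,z)$, $\mu=\mu_x(dz)\,dx$ with $|\mu_x|(\mathbb R)\le\alpha(x)$. Then

$$\operatorname{Var}\int\xi\,d\mu\le CK^22^i\int\alpha(x)^2dx. \tag{15}$$

To see this, let $\chi$ be the uniform probability density on a square of side $2^{-i-3}$ that is centered at the origin and aligned with these coordinates. Then $\hat\chi(k)\ge1/2$ for $|k|<2^i$, so the variance is at most $4K^2\|\chi*\mu\|^2$. Convolution in $z$ turns $\mu_x$ into a function of $L^2$ norm at most $C2^{i/2}\alpha(x)$, and convolution in $x$ is a contraction of $L^2$.

### A. Proof of Lemma 4

*Proof:* The number $\langle W,M_j1_E\rangle$ is the flux of $V_j=\nabla\Delta^{-1}M_j^*W$ through $\partial E$. The field $V_j$ has bounded variance and degree less than $2^j$. So almost surely $\|V_j\|_\infty=O(j)$ and $\|\nabla V_j\|_\infty=O(j2^j)$.

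Let $l=2^{-(1-\theta/8)j}$. By (15), the flux of $V_j$ through a segment of length at most $2l$ has variance at most $C2^{-j}l$. Take a union bound over segments with endpoints in $2^{-4j}\mathbb Z^2$, apply the Borel–Cantelli lemma, and round general endpoints to this grid. Almost surely, the flux is $O(j(2^{-j}l)^{1/2})$ uniformly over all segments of length at most $l$.

Cut $\partial E$ into $O(1/l)$ arcs of length at most $l$. Each arc and its chord enclose an area $O(l^{2+\theta/2})$. By the divergence theorem, the total flux is

$$O\big(j(2^{-j}/l)^{1/2}+j2^jl^{1+\theta/2}\big)=O(j2^{-\theta j/16}).\qquad■$$

### B. Proof of Lemma 5

*Proof:* Here $1<\beta\le2$ and $\theta=1/2$. Fix $0<\varepsilon<1/2$ and a large $j$. For $1\le i\le j$ put

$$L=2^{-((1-2\beta/3)_++\varepsilon)j},\qquad R_i=2^{-i}L^{-1/2},\qquad\delta_i=C_0\,jL^{3/2}2^{(3/2-\beta)i},$$

where $C_0$ is a large deterministic constant. Then $\sum_{i\le j}\delta_i\le C_0j^22^{-3\varepsilon j/2}\le1/200$ for large $j$.

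Consider points $p,p'\in\mathbb R^2$ with $L/4\le|p-p'|\le2L$. Use positively oriented Cartesian coordinates $(x,z)$ with origin $p$ and with $p'$ on the positive $x$-axis. Let $\mathcal C$ be the convex set of 1-Lipschitz functions on $[0,|p-p'|]$ that vanish at both ends. Write $|y|_1=\|y'\|_{L^2}$.

For $g\in\mathcal G$ and $y\in\mathcal C$, let $X_i(y)$ be the upward flux of $\lambda B_i[g]$ through the graph of $y$. Let $X_j^s(y)$ be the flux of $\lambda T_sB_j[g]$. Define the actions

$$\mathcal A_i(y)=\int\sqrt{1+y'^2}\,dx-\sum_{1\le n\le i}X_n(y),\qquad\mathcal A=\lim_{i\to\infty}\mathcal A_i .$$

With $\xi_i=\lambda H^*\Pi_ig$, the divergence theorem gives

$$X_i(y)-X_i(\tilde y)=\int\!\!\int_{\tilde y(x)}^{y(x)}\xi_i(x,z)\,dz\,dx. \tag{16}$$

We call $g$ *good* if, for all such $p,p'$ in the grid $2^{-10j}\mathbb Z^2$, all $s$ in this grid and all $y\in\mathcal C$,

$$\mathcal A(y)\le\inf_{\mathcal C}\mathcal A+2^{-3j}\quad\Longrightarrow\quad|X_j^s(y)|\le2C_0\,j\sqrt L\,2^{-(\beta+1/2)j}. \tag{17}$$

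Steps 1 and 2 show that $W$ is good with very high probability. Step 3 shows that the residual is close to a good element. Step 4 applies this to the edges.

*Step 1: One band.* Let $g=W$, and fix $p,p'$ and $y_*\in\mathcal C$. Let $X=X_i$ with $i\le j$. When $i=j$, we also allow $X=X_j^s$ and $X=\sum_{n\ge j}X_n$. By (15), (16) and the independence of the bands,

$$\operatorname{Var}(X(y)-X(\tilde y))\le C2^{(1-2\beta)i}\|y-\tilde y\|_{L^2}^2 .$$

We use two standard facts about centered Gaussian processes [22]. By the Sudakov–Fernique inequality, smaller increment variances give a smaller expected supremum. By the Borell–TIS inequality, the supremum exceeds its mean by more than $t$ times the largest standard deviation with probability at most $e^{-t^2/2}$.

Compare $X$ with $C2^{(1/2-\beta)i}\int y\,db$, where $b$ is a Brownian motion. If $|y-y_*|_1\le R$, integration by parts gives $|\int(y-y_*)\,db|\le R\|b\|_{L^2(0,2L)}$, which has mean at most $CRL$. Hence on this ball both the expected supremum of $|X(y)-X(y_*)|$ and the largest standard deviation are at most $C2^{(1/2-\beta)i}LR$.

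Apply the Borell–TIS inequality for $R=R_i,2R_i,4R_i,\dots$. At most $Cj$ radii are needed to exhaust $\mathcal C$. With probability at least $1-Cje^{-j^2}$ we obtain

$$|X(y)-X(y_*)|\le\delta_iR_i\max(|y-y_*|_1,R_i)\qquad\text{for all }y\in\mathcal C. \tag{18}$$

Next we bound the second derivative of $X_i$. Put $Y(x,y)=\int_0^x\partial_z\xi_i(x',y(x'))\,dx'$. If $\psi$ vanishes at both ends, (16) gives

$$|X_i''(y)[\psi,\psi]|=\Big|\int Y(x,y)\,(\psi^2)'\,dx\Big|\le CL\,|\psi|_1^2\,\sup_x|Y(x,y)| .$$

By (15), applied to $\partial_z\xi_i$ and $\partial_z^2\xi_i$,

$$\operatorname{Var}(Y(x,y)-Y(\tilde x,\tilde y))\le C2^{(3-2\beta)i}\big(|x-\tilde x|+4^i\|y-\tilde y\|_{L^2}^2\big).$$

Compare $Y$ with $C2^{(3/2-\beta)i}\big(\tilde b(x)+2^i\int y\,db\big)$, where $\tilde b$ is an independent Brownian motion. Note that $Y(0,y)=0$ and $2^iLR_i=\sqrt L$. So on the set $|y-y_*|_1\le2R_i$, the expected supremum of $|Y|$ and the largest standard deviation are at most $C2^{(3/2-\beta)i}\sqrt L$. With probability at least $1-Ce^{-j^2}$, therefore,

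$$|X_i''(y)[\psi,\psi]|\le\delta_i|\psi|_1^2\qquad\text{whenever }y\in\mathcal C,\ |y-y_*|_1\le2R_i. \tag{19}$$

Together, (18) and (19) imply that for all $y,\bar y\in\mathcal C$ with $|\bar y-y_*|_1\le R_i$,

$$|X_i(y)-X_i(\bar y)-X_i'(\bar y)(y-\bar y)|\le7\delta_i|y-\bar y|_1^2. \tag{20}$$

To check this, let $d=|y-\bar y|_1$. If $d\le R_i$, use (19). If $d>R_i$, then (18) gives $|X_i(y)-X_i(\bar y)|\le3\delta_iR_id$. Applying (18) and (19) on the segment from $\bar y$ to $\bar y+(R_i/d)(y-\bar y)$ gives $|X_i'(\bar y)(y-\bar y)|\le4\delta_iR_id$. This proves (20).

*Step 2: Induction over the bands.* Let $y_i$ be the minimizer of $\mathcal A_i$ on $\mathcal C$ when it is unique, and let $y_i=0$ otherwise. Then $y_0=0$, and $y_i$ depends only on the bands up to $i$. By conditioning on earlier bands, we may apply Step 1 to $X_i$ with $y_*=y_{i-1}$ for each $i<j$. We may also apply (18) to $X_j^s$ and $\sum_{n\ge j}X_n$ with $y_*=y_{j-1}$. Assume that all these estimates hold.

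We claim that, for $0\le i<j$,

$$\mathcal A_i(y)-\mathcal A_i(y_i)\ge\tfrac18|y-y_i|_1^2\qquad\text{for all }y\in\mathcal C, \tag{21}$$

and that $|y_i-y_{i-1}|_1\le R_i/2$ if $i\ge1$. On $\mathcal C$, the length exceeds its linearization at any $\bar y$ by at least $\frac16|y-\bar y|_1^2$. This gives the case $i=0$.

Suppose that the claim holds up to $i-1$. Let $\bar y$ be any minimizer of $\mathcal A_i$, which exists by compactness, and put $d=|\bar y-y_{i-1}|_1$. By (21) and (18),

$$\tfrac18d^2\le X_i(\bar y)-X_i(y_{i-1})\le\delta_iR_i\max(d,R_i).$$

Hence $d\le R_i/2$. For every $1\le n\le i$ it follows that

$$|\bar y-y_{n-1}|_1\le\tfrac12(R_n+\dots+R_i)\le R_n .$$

So (20) applies at $\bar y$ to each of $X_1,\dots,X_i$. Minimality on the convex set $\mathcal C$ gives $\mathcal A_i'(\bar y)(y-\bar y)\ge0$. Therefore

$$\mathcal A_i(y)-\mathcal A_i(\bar y)\ge\Big(\frac16-7\sum_{n\le i}\delta_n\Big)|y-\bar y|_1^2\ge\frac18|y-\bar y|_1^2 .$$

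Thus the minimizer is unique, $\bar y=y_i$, and the claim is proved.

Now let $y$ satisfy the hypothesis of (17), and put $d=|y-y_{j-1}|_1$. By (21), and by (18) for $\sum_{n\geq j}X_n$,

$$\tfrac18d^2\le\delta_jR_j\max(d,R_j)+2^{-3j}.$$

Since $R_j\ge2^{-j}$, this forces $d\le R_j$ for large $j$. Then (18) gives

$$|X_j^s(y)-X_j^s(y_{j-1})|\le\delta_jR_j^2=C_0\,j\sqrt L\,2^{-(\beta+1/2)j}.$$

Given $y_{j-1}$, the variable $X_j^s(y_{j-1})$ is centered Gaussian. By (15), its variance is at most $CL2^{-(2\beta+1)j}$. So it obeys the same bound with probability at least $1-2e^{-j^2}$, and (17) follows.

Modulo periods, there are at most $2^{Cj}$ choices of $(p,p',s)$. We conclude that there is a Borel set $Z_j\subset\mathcal G$ outside which every element is good, with

$$\mathbb P(W\in Z_j)\le2^{Cj}e^{-j^2}. \tag{22}$$

*Step 3: From the noise to the residual.* Apply Lemma 3 with $A=-(1-2^{-10j})\Pi_{\le10j}$. Write $r_j=W+Au$ and $\Lambda_j=\Lambda_A$. By (22),

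$$\sum_j2^{j^2}\,\mathbb E[1_{Z_j}(r_j)\Lambda_j]<\infty .$$

So almost surely $1_{Z_j}(r_j)\Lambda_j=O(2^{-j^2})$.

On the other hand, $1-(1-\delta)x\ge\delta^x$ for $0<\delta\le1$ and $0\le x\le1$. Applied to the eigenvalues of $\Pi_{\le10j}J\Pi_{\le10j}$, this gives $\det(I+AJ)\ge2^{-10j\operatorname{tr}J}$. The exponential factor in $\Lambda_j$ converges to a positive limit, and $\operatorname{tr}J<\infty$. Hence $\Lambda_j$ decays at most exponentially in $j$.

The two bounds show that, almost surely, $r_j$ is good for all large $j$. Since $u\in\mathsf H^1$, we also have $\|r_j-r\|=O(2^{-10j})$.

*Step 4: The edges.* Let $E$ be tight. For large $j$, cut $\partial E$ into $O(1/L)$ arcs whose chords have lengths between $L/2$ and $L$. Since $\partial E$ is a compact $C^1$ submanifold and $L\to0$, each arc is the graph of some $y\in\mathcal C$ over its chord. It is also the only part of $\partial E$ in the square that has the chord as a diagonal. Order its endpoints so that $E$ lies below it.

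Every graph from $\mathcal C$ lies in this square. Replacing the arc by such a graph changes $\mathcal E(1_E)$ by the change of the action $\mathcal A$ formed with $r$. By (6), $y$ minimizes this action on $\mathcal C$.

Now move the endpoints to nearest grid points by a similarity close to the identity, round $s$ to the grid, and replace $r$ by $r_j$. The similarity maps the old class $\mathcal C$ onto the new one. It moves points of the square by $O(2^{-10j})$, and its derivative differs from the identity by $O(2^{-10j}/L)$. The fields $B[r]$ and $B_j[r]$ are bounded in $C^{1/2}$. So every action and every flux $X_j^s$ changes by $O(2^{-5j})$, uniformly on $\mathcal C$.

For large $j$, the moved arc therefore satisfies the hypothesis of (17) for the good element $r_j$. The number $\langle\Pi_jr,T_{-s}H1_E\rangle$ is the flux of $T_sB_j[r]$ through $\partial E$. Summing over the arcs gives

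$$\sup_s|\langle\Pi_jr,T_sH1_E\rangle|=O\big(jL^{-1/2}2^{-(\beta+1/2)j}\big).$$

By Lemma 2, $f$ is a finite linear combination of tight indicators, so the same bound holds with $u$ in place of $H1_E$. Finally,

$$\beta+\tfrac12-\tfrac12\big(1-\tfrac{2\beta}3\big)_+=\min\big(\tfrac{4\beta}3,\ \beta+\tfrac12\big).$$

Letting $\varepsilon\to0$ along a sequence completes the proof. ■
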